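\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\hg}{\widehat{\mathfrak{g}}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fri}{\mathfrak{i}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\rme}{\mathrm{e}}
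\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inner}{int}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the number of inputs that separate the rank condition from controllability for linear control systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear control system with $m$ unrestricted inputs on a connected Lie group, satisfying the Lie algebra rank condition. We show that, for any $T>0$, it becomes controllable in time $T$ after the addition of $m+2$ suitable control vectors, which may depend on $T$. On solvable groups it is enough to add $m+1$ conjugates of linear combinations of the given vectors, and $m$ are enough if the Lie algebra of the motions of the plane is not a quotient. For extensions by conjugates, these two numbers are optimal.
\end{abstract}

\section{Introduction}

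For a linear control system on a Euclidean space, with unrestricted controls, the rank condition of Kalman gives controllability in every positive time. Linear systems were carried over to Lie groups in \cite{Markus, AyTi}, and by \cite{Jouan} they model, together with their projections to homogeneous spaces, the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. In this setting the Lie algebra rank condition (LARC) is still necessary for controllability, but it is no longer sufficient.

Ayala and Da Silva \cite{AyDS} determined when it is sufficient on the solvable nonnilpotent groups of dimension three. One entry of their classification concerns the group more than the system. On $R_{3,\lambda}$ with $\lambda\neq1$, a single input can satisfy the LARC, but no single-input system is controllable \cite[Theorem 4.1]{AyDS}. Hence the LARC and controllability may require different numbers of inputs. In dimension three there is little room for this difference, and it is natural to ask what happens in general:

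\begin{quote}
\emph{If a linear system with $m$ inputs satisfies the LARC, how many inputs must be added to make it controllable? Is there a bound that depends only on $m$?}
\end{quote}

The results known to us do not give such a bound. The criteria of \cite{DS, DS26} yield controllability when a reachable set is open and the derivation $\DC$ of the drift has only eigenvalues with zero real part, and the second hypothesis is not affected by new inputs. The work \cite{DaJo} is specific to Heisenberg groups. The closest result is due to Beauchard and Pozzoli \cite[Theorem 1.13]{BP}. For a linear system with control vectors $Y^j$, it gives small-time controllability once the brackets $[\DC^{k-1}Y^j,\DC^kY^j]$ are added as inputs, for all $k$ up to the order needed for the LARC. The number of these brackets grows with the dimension, even for $m=1$.

Here we prove that the bound exists. Given $T>0$, controllability in time $T$ is obtained by adding
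\begin{itemize}
\item $m$ vectors, if the Lie algebra is solvable and has no quotient isomorphic to the algebra $\fe$ of the motions of the plane;
\item $m+1$ vectors, if it is solvable;
\item $m+2$ vectors, in general.
\end{itemize}
The drift is arbitrary and is not modified, and the original inputs are kept. In contrast with \cite{BP}, the new vectors may depend on $T$. In the first case they are simply the old ones, transported along almost any sufficiently short trajectory with $\dim G+1$ constant pieces. The reason why this works is that a large displacement made with a new input can be undone later with the corresponding old one, and this amplifies whatever small correction was made in between.

In both solvable cases the added vectors are conjugates of linear combinations of the given ones. We show that among such extensions the numbers $m$ and $m+1$ cannot be lowered, for any $m$. For extensions by arbitrary vectors we know the optimal number only in the first case with $m=1$, where it is one. We also show that the result does not come from general position: for every $r$ there is a single-input system satisfying the LARC for which an open set of choices of $r$ additional vectors fails.

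The text is organized in the following way. Section 2 fixes the notation and attaches to a linear system a semigroup in a group of one more dimension. Section 3 is algebraic. It introduces ample subalgebras and shows that one vector at most is needed to make the control subalgebra ample. Section 4 contains the results on controllability, first the upper bounds and then the lower bounds.

\section{Preliminaries}

\subsection{Notations}

Lie groups are real, finite-dimensional and connected, and elements of their Lie algebras are regarded as left-invariant vector fields. We write $\rme^Y=\exp Y$, and $\langle E\rangle$ is the subalgebra generated by a set $E$. The nilradical of $\fg$, that is, its largest nilpotent ideal, is denoted by $\fn$. As in \cite{AyDS}, $\fe$ is the algebra $\R\ltimes\C$ in which $1\in\R$ acts as multiplication by $i$. A solvable algebra has no quotient isomorphic to $\fe$ if no $\ad(Y)$ has a nonzero purely imaginary eigenvalue. This includes the nilpotent and the completely solvable algebras. For the standard facts of Lie theory that we use, see \cite{Bou}.

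\subsection{Linear vector fields and the extended group}

Let $G$ be a Lie group of dimension $n$ with Lie algebra $\fg$. A vector field $\XC$ on $G$ is \emph{linear} if its flow $(\varphi_t)$ consists of automorphisms. Its derivation $\DC$ is defined by $(d\varphi_t)_e=\rme^{t\DC}$. On a simply connected group, $\XC\mapsto\DC$ is a linear bijection between linear vector fields and derivations.

Consider the Lie algebra
\[
\hg=\R X\oplus\fg,\qquad [X,Y]=-\DC Y\quad\text{for }Y\in\fg,
\]
and its simply connected group $\hG$. Let $\tau:\hG\to\R$ be the homomorphism with $\tau(\rme^{tX})=t$ whose kernel is the simply connected covering $\tG$ of $G$. The lift of $\varphi_t$ to $\tG$ is $g\mapsto\rme^{-tX}g\,\rme^{tX}$. This construction is standard for linear systems, see \cite{CaMi, Jouan}. The automorphisms $\Ad(a)|_\fg$, $a\in\hG$, form the group generated by the inner automorphisms and the maps $\rme^{t\DC}=\Ad(\rme^{-tX})|_\fg$.

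An \emph{invariant ideal} is an ideal of $\fg$ preserved by $\DC$, or equivalently an ideal of $\hg$ contained in $\fg$. The nilradical is an invariant ideal, and so are the terms of the derived and central series of any invariant ideal.

\begin{lemma}\label{reductive}
There are decompositions into ideals $\hg/\fn=\fs\oplus\widehat{\fz}$ and $\fg/\fn=\fs\oplus\fz$, where $\fs$ is semisimple, $\widehat{\fz}$ is central and $\fz\subset\widehat{\fz}$ has codimension one. In particular, $\hg/\fn$ is Abelian if $\fg$ is solvable.
\end{lemma}

\begin{proof}
Let $\mathfrak{r}$ be the radical of $\hg$. The ideal $[\hg,\mathfrak{r}]$ is nilpotent and lies in $\fg$, hence in $\fn$. So the radical of $\hg/\fn$ is central, which gives the first decomposition. The second follows because $\fg/\fn$ is a hyperplane containing $\fs=[\fs,\fs]$.
\end{proof}

\subsection{Linear control systems}

A \emph{linear control system} with $m$ inputs is a family of equations
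\[
\Sigma:\qquad \dot g=\XC(g)+Y_u(g),\qquad Y_u=\sum_{j=1}^m u_jY^j,
\]
where $\XC$ is linear, $Y^1,\ldots,Y^m\in\fg$, and $u$ is piecewise constant with values in the whole of $\R^m$. Put $\Delta=\langle Y^1,\ldots,Y^m\rangle$. The system satisfies the \emph{LARC} if no proper $\DC$-invariant subalgebra of $\fg$ contains $\Delta$, which amounts to $\langle X,\Delta\rangle=\hg$. It satisfies the \emph{ad-rank condition} if no proper $\DC$-invariant subspace contains $\Delta$. It is \emph{controllable} if any point can be steered to any other, and \emph{controllable in time $T$} if this can always be done in time exactly $T$.

\begin{definition}
The \emph{extension} of $\Sigma$ by $Z^1,\ldots,Z^r\in\fg$ is the system with the same drift and with control vectors $Y^1,\ldots,Y^m,Z^1,\ldots,Z^r$. A \emph{conjugate} is a vector of the form $\Ad(a)Y_u$, with $a\in\hG$ and $u\in\R^m$.
\end{definition}

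Let $S\subset\hG$ be the semigroup generated by the elements $\rme^{t(X+Y_u)}$, with $t>0$ and $u\in\R^m$. Its closure $\overline{S}$ is also a semigroup. For constant $u$, the solution of the lifted system starting at $g\in\tG$ is $\rme^{-tX}g\,\rme^{t(X+Y_u)}$. Therefore the set reachable from $g$ at time $T$ is
\begin{equation}\label{reach}
\rme^{-TX}\,g\,\bigl(S\cap\tau^{-1}(T)\bigr).
\end{equation}

\begin{lemma}\label{semigroup}
If $\Sigma$ satisfies the LARC, it holds:
\begin{itemize}
\item[1.] $\exp\Delta\subset\overline{S}$;
\item[2.] every neighborhood of the identity of $\hG$ meets $\inner S$;
\item[3.] if $x\tG\subset\overline{S}$ and $T>\tau(x)$, then $\tau^{-1}(T)\subset S$ and $\Sigma$ is controllable in time $T$.
\end{itemize}
\end{lemma}

\begin{proof}
1. We have $\rme^{Y_u}=\lim_{t\to0^+}\rme^{t(X+Y_{u/t})}$. Hence the Lie algebra of the closed subgroup $\overline{S}\cap\overline{S}^{\,-1}$ contains every $Y^j$, and so it contains $\Delta$.

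2. By Krener's theorem \cite{Krener}, if the brackets of a family of vector fields span the tangent spaces, then each point is in the closure of the interior of its reachable set. By the LARC, this applies to the fields $X+Y_u$ on $\hG$.

3. Let $y\in\overline{S}$ and $b\in\inner S$. For $s\in S$ close to $y$ we have $s^{-1}yb\in S$, and so $yb\in S$. By item 2 we can take $\tau(b)<T-\tau(x)$. With $t=T-\tau(xb)>0$ we get $\tau^{-1}(T)=x\tG\,b\,\rme^{tX}\subset S$. By (\ref{reach}) the lifted system is controllable in time $T$, and so is its projection $\Sigma$.
\end{proof}

\section{Ample subalgebras}

In this section $\Sigma$ satisfies the LARC. Controllability will be proved by induction over quotients, and the next definition lists what is needed in each of them.

\begin{definition}
A subalgebra $\fl\subset\fg$ is \emph{ample} if, for every invariant ideal $\fri\neq\fg$, its image $\fl'$ in $\fg'=\fg/\fri$ has at least one of the following properties:
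\begin{itemize}
\item[(a)] $\fl'=\fg'$;
\item[(b)] $\fl'$ contains a nonzero element of the nilradical $\fn'$ of $\fg'$;
\item[(c)] there are $Y\in\fl'$ and an Abelian invariant ideal $\fm\subset\fg'$ such that $\ad(Y)|_\fm$ has an eigenvalue with nonzero real part.
\end{itemize}
\end{definition}

The image of an ample subalgebra in the quotient by an invariant ideal is again ample.

Let $\MC$ be the set of isomorphism classes of those irreducible quotients of the real $\hg$-module $\fn/[\fn,\fn]$ on which $\fg$ acts nontrivially. It is finite by the Jordan--H\"older theorem, and $\fn$ acts trivially on each $M\in\MC$. A \emph{cocycle} is a linear map $c:\hg\to M$ with
\[
c([A,B])=A\cdot c(B)-B\cdot c(A).
\]
We denote by $F_M$ the space of cocycles that vanish on $\Delta$. The kernel of a cocycle is a subalgebra and $\langle X,\Delta\rangle=\hg$. Hence
\begin{equation}\label{injective}
c\in F_M\longmapsto c(X)\in M\quad\text{is injective}.
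\end{equation}

\begin{lemma}\label{splitting}
Let $\fl\supset\Delta$ be a subalgebra with $\fl+\fn=\fg$. Suppose that both (a) and (b) fail in a quotient $\fg'$. Then there is $M\in\MC$, a quotient of the module $\fn'$, such that:
\begin{itemize}
\item[1.] $\fl'\ltimes M$ is a quotient of $\fg'$;
\item[2.] some nonzero $c\in F_M$ vanishes on $\fl$.
\end{itemize}
\end{lemma}

\begin{proof}
The image of $\fn$ lies in $\fn'$ and spans $\fg'$ together with $\fl'$. Since $\fl'\cap\fn'=0$, this image equals $\fn'$ and $\fg'=\fl'\ltimes\fn'$. By Lemma \ref{reductive}, $\fl'=\fs'\oplus\fz'$, with $\fs'$ semisimple and $\fz'$ central in $\hg'$ modulo $\fn'$. Put $V=\fn'/[\fn',\fn']$.

Assume first that $\fs'$ acts trivially on $V$ and that every element of $\fz'$ acts nilpotently on $V$. The same is then true on the successive quotients of the lower central series of $\fn'$, because they are quotients of tensor powers of $V$. By Engel's theorem the ideal $\fz'+\fn'$ is nilpotent, so $\fz'=0$. By Weyl's theorem $[\fs',\fn']=0$. Thus $\fl'=\fs'$ is the term at which the derived series of $\fg'$ stabilizes, and it is $\DC$-invariant. The LARC now gives $\fl'=\fg'$, a contradiction.

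Hence either $\fs'V\neq0$, or some $C\in\fz'$ is not nilpotent on $V$. Both $V=V^{\fs'}\oplus\fs'V$ and the Fitting decomposition of $C$ are decompositions into $\hg$-submodules. So $V$ has an irreducible quotient $M$ such that
\[
\text{(i)}\ \ M^{\fs'}=0,\qquad\text{or}\qquad\text{(ii)}\ \ \text{some }C\in\fz'\text{ is invertible on }M.
\]
In both cases $M\in\MC$. Dividing $\fg'$ by the kernel of $\fn'\to M$ we obtain item 1.

The corresponding quotient of $\hg$ is $\R X'\oplus\fl'\oplus M$, where by Lemma \ref{reductive} we may take $X'$ central modulo $M$. The map $b(Y)=[Y,X']$ is a cocycle of $\fl'$ with values in $M$. We claim that $b(Y)=Y\cdot v$ for some $v\in M$. In case (ii), the identity $b([C,Y])=0$ shows that $v=C^{-1}b(C)$ works. In case (i), Whitehead's lemma gives $v$ such that the cocycle $b(Y)-Y\cdot v$ vanishes on $\fs'$, and then it maps $\fz'$ into $M^{\fs'}=0$.

Therefore $\R(X'-v)\oplus\fl'$ is a subalgebra complementary to the Abelian ideal $M$. The projection onto $M$ along it is a cocycle, and its pullback to $\hg$ satisfies item 2.
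\end{proof}

\subsection{The solvable case}

Let $\fg$ be solvable. Since $\hg/\fn$ is Abelian, every subspace of $\fg$ containing $\fn$ is a $\DC$-invariant subalgebra. The LARC then gives
\begin{equation}\label{span}
\operatorname{span}\{Y^1,\ldots,Y^m\}+\fn=\fg.
\end{equation}
Moreover, each $M\in\MC$ can be identified with $\R$ or $\C$, on which $\hg$ acts by multiplication through a real-linear map $\chi_M:\hg\to M$. This map vanishes on $\fn$ but not on $\fg$.

\begin{proposition}\label{ample1}
If $\fg$ is solvable and has no quotient isomorphic to $\fe$, then $\Delta$ is ample.
\end{proposition}

\begin{proof}
Put $\fl=\Delta$ and suppose that (a) and (b) fail in $\fg'$. By (\ref{span}) we can take $M$ as in Lemma \ref{splitting}, and $\fl'$ is Abelian. If $\chi_M(\fl')\subset i\R$, then the quotient of $\fl'\ltimes M$ by $\fl'\cap\ker\chi_M$ is $\fe$, which is excluded. So there is $Y\in\fl'$ such that $\ad(Y)|_{\fn'}$ has an eigenvalue with nonzero real part.

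We indicate by a subscript $\alpha\in\R$ the sum of the generalized eigenspaces of $\ad(Y)$ for the eigenvalues with real part $\alpha$. Then $[\hg'_\alpha,\hg'_\beta]\subset\hg'_{\alpha+\beta}$. Also $\hg'=\hg'_0+\fn'$, because $[Y,\hg']\subset\fn'$.

Let $\fm\subset\fn'$ be minimal among the invariant ideals with $\fm\neq\fm_0$, and take $\alpha\neq0$ with $\fm_\alpha\neq0$. The invariant ideal $\mathfrak{p}=[\fn',\fm]$ is strictly smaller than $\fm$, so $\mathfrak{p}\subset\hg'_0$. The subspace $\fm_\alpha+\mathfrak{p}$ is preserved by $\hg'_0$ and by $\fn'$, so it equals $\fm$ by minimality. It follows that
\[
[\fm_\alpha,\fm]\subset\mathfrak{p}\cap(\hg'_\alpha+\hg'_{2\alpha})=0.
\]
Thus the center of $\fm$ is an invariant ideal containing $\fm_\alpha$. By minimality $\fm$ is Abelian, and (c) holds.
\end{proof}

\begin{proposition}\label{ample2}
If $\fg$ is solvable, there are $Y\in\operatorname{span}\{Y^1,\ldots,Y^m\}$ and an open dense set $\Omega\subset\hG$ such that $\langle\Delta,\Ad(a)Y\rangle$ is ample for every $a\in\Omega$.
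\end{proposition}

\begin{proof}
By (\ref{span}) and the finiteness of $\MC$, we can choose $Y$ in this span with $\chi_M(Y)\neq0$ for all $M\in\MC$. If $F_M\neq0$, then by (\ref{injective}) it is spanned, over the field $M$, by one cocycle $c_M$, and $c_M(X)\neq0$. The analytic function $a\mapsto c_M(\Ad(a)Y)$ is not identically zero, since its derivative at the identity in the direction $X$ is
\[
c_M([X,Y])=-\chi_M(Y)\,c_M(X)\neq0.
\]
Let $\Omega$ be the set where none of these finitely many functions vanishes. For $a\in\Omega$, no nonzero element of any $F_M$ vanishes on $\langle\Delta,\Ad(a)Y\rangle$. By Lemma \ref{splitting}, (a) or (b) holds in every quotient.
\end{proof}

\subsection{The general case}

The next proof adapts the idea of Gasch\"utz \cite{Ga} of correcting a generator by an element of a normal subgroup.

\begin{proposition}\label{ample3}
For any $\fg$, there is $Z\in\fg$ such that $\langle\Delta,Z\rangle$ is ample.
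\end{proposition}

\begin{proof}
By Lemma \ref{reductive} there is $Z_0\in\fg$ such that $X-Z_0$ is central modulo $\fn$. For $Z\in Z_0+\fn$, the maps $\DC$ and $-\ad(Z)$ agree modulo $\fn$. So the subalgebra $\langle\Delta,Z\rangle+\fn$ is $\DC$-invariant, and it equals $\fg$. By Lemma \ref{splitting}, it is enough to find $Z\in Z_0+\fn$ such that $c\mapsto c(Z)$ is injective on $F_M$ for all $M\in\MC$. For each $M$ this is a Zariski open condition on the affine space $Z_0+\fn$. As $\MC$ is finite, we may treat one $M$ at a time.

Let $\K=\operatorname{End}_{\hg}(M)$, a division algebra. Both $M$ and $F_M$ are left vector spaces over $\K$. Take a basis $c_1,\ldots,c_q$ of $F_M$ such that $c_1,\ldots,c_p$ is a basis of the subspace of cocycles that also vanish on $\fn$. By (\ref{injective}), $q\leq\dim_\K M$.

The vectors $c_1(Z_0),\ldots,c_p(Z_0)$ are independent over $\K$. Indeed, a cocycle $c$ that vanishes on $\Delta$, $\fn$ and $Z_0$ vanishes on $\fg$. Then $Y\cdot c(X)=c([Y,X])=0$ for all $Y\in\fg$. The invariants of $\fg$ form a proper submodule of $M$, so $c(X)=0$ and $c=0$.

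On the other hand, $(c_{p+1},\ldots,c_q):\fn\to M^{q-p}$ is a homomorphism of $\hg$-modules, because $\fn$ acts trivially on $M$. It is surjective. Otherwise its image would lie in the kernel of a nonzero homomorphism $M^{q-p}\to M$, and a nontrivial $\K$-linear combination of $c_{p+1},\ldots,c_q$ would vanish on $\fn$.

Thus, as $Z$ varies in $Z_0+\fn$, the vectors $c_1(Z),\ldots,c_p(Z)$ stay fixed and independent, while $c_{p+1}(Z),\ldots,c_q(Z)$ take arbitrary values. Since $q\leq\dim_\K M$, some $Z$ makes all $q$ vectors independent.
\end{proof}

\section{Controllability}

We now estimate the number of vectors needed in a controllable extension, first from above and then from below.

\subsection{The upper bounds}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\Sigma$ be a linear control system with $m$ unrestricted inputs on a connected Lie group $G$ of dimension $n$. Assume that $\Sigma$ satisfies the LARC, and let $T>0$. It holds:
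\begin{itemize}
\item[1.] If $\fg$ is solvable and has no quotient isomorphic to $\fe$, an extension of $\Sigma$ by $m$ conjugates is controllable in time $T$. One can take
\[
\Ad(a)Y^1,\ldots,\Ad(a)Y^m
\]
for any $a\in\inner S$ with $n\tau(a)<T$.
\item[2.] If $\fg$ is solvable, an extension of $\Sigma$ by $m+1$ conjugates is controllable in time $T$.
\item[3.] For any $\fg$, an extension of $\Sigma$ by $m+2$ vectors is controllable in time $T$.
\end{itemize}
\end{theorem}

The three items will follow from one criterion, Proposition \ref{criterion}. We first show that a line in $\overline{S}$, in the direction of an Abelian invariant ideal, produces a coset of a normal subgroup.

\begin{lemma}\label{line}
Assume the LARC. Let $W\neq0$ belong to an Abelian invariant ideal, and suppose that $y\exp(\R W)\subset\overline{S}$. Let $\fri$ be the span of $\Ad(\hG)W$ and $k=\dim\fri$. For any $\varepsilon>0$ there is $x\in\hG$ with
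\[
x\exp\fri\subset\overline{S}\qquad\text{and}\qquad\tau(x)\leq k(\tau(y)+\varepsilon).
\]
\end{lemma}

\begin{proof}
Note that $\fri$ is an Abelian invariant ideal. We construct subspaces $E_j\subset\fri$ of dimension $j$, and points $x_j$, with $x_j\exp E_j\subset\overline{S}$ and $\tau(x_j)\leq j(\tau(y)+\varepsilon)$. Take $E_1=\R W$ and $x_1=y$.

If $j<k$, the elements $s\in\hG$ with $\Ad(sx_j)^{-1}W\in E_j$ form a proper analytic subset, which has empty interior. By Lemma \ref{semigroup} there is $s\in S$ outside it with $\tau(s)<\varepsilon$. Put $E_{j+1}=E_j+\R\Ad(sx_j)^{-1}W$ and $x_{j+1}=ysx_j$. Then
\[
x_{j+1}\exp E_{j+1}=\bigl(y\exp(\R W)\bigr)\,s\,\bigl(x_j\exp E_j\bigr)\subset\overline{S}.
\]
The point $x=x_k$ has the required properties.
\end{proof}

The next proof uses an induction over invariant normal subgroups, as in \cite{DS}. The use of the second center is borrowed from Kirillov's lemma on nilpotent algebras \cite{Ki}.

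\begin{proposition}\label{criterion}
Let $\Sigma$ satisfy the LARC. Suppose that there are an ample subalgebra $\fl$ and a point $a\in\inner\overline{S}$ with
\[
\fl\subset\Delta\qquad\text{and}\qquad\Ad(a)\fl\subset\Delta.
\]
Then $\Sigma$ is controllable in every time $T>n\tau(a)$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. By Lemma \ref{semigroup}, it is enough to show that $\overline{S}$ contains a coset $x\tG$ with $\tau(x)\leq n(\tau(a)+\varepsilon)$. We argue by induction on $n$. If $\fl=\fg$, and in particular if $n=0$, then $\tG\subset\overline{S}$ and we take $x=e$. So we may assume that (b) or (c) holds in $\fg$ itself.

Let $U$ be a neighborhood of the identity of $\hG$ with $aU\subset\overline{S}$. For every $Y\in\fl$, however large,
\begin{equation}\label{key}
a\,\rme^{Y}U\rme^{-Y}=\rme^{\Ad(a)Y}\,(aU)\,\rme^{-Y}\subset\overline{S}.
\end{equation}
We use this to find $y$ and $W$ as in Lemma \ref{line}, with $\tau(y)=\tau(a)$.

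\smallskip
$\bullet$ Suppose that (b) holds. Let $0\neq Y\in\fl\cap\fn$, and let $\mathfrak{j}\subset\fn$ be the smallest invariant ideal containing $Y$. If $\mathfrak{j}$ is Abelian, take $y=a$ and $W=Y$.

Otherwise, let $\fz_1\subsetneq\fz_2$ be the center and the second center of the nilpotent algebra $\mathfrak{j}$. The centralizer of $\fz_2$ in $\mathfrak{j}$ is an invariant ideal strictly contained in $\mathfrak{j}$, so it does not contain $Y$. Hence there is $V\in\fz_2$ with $W:=[Y,V]\neq0$, and after scaling $V$ we have $\rme^V\in U$. The vector $W$ lies in the Abelian invariant ideal $\fz_1$, and
\[
\rme^{rY}\rme^V\rme^{-rY}=\rme^{V+rW}=\rme^V\rme^{rW}\qquad\text{for all }r\in\R.
\]
By (\ref{key}) we can take $y=a\rme^V$.

\smallskip
$\bullet$ Suppose that (c) holds. After changing the sign of $Y$ if necessary, there is $0\neq W\in\fm$ with $\rme^{-r\ad(Y)}W\to0$ as $r\to+\infty$. For each $t\in\R$ we then have $\rme^{tW}\in\rme^{rY}U\rme^{-rY}$ for large $r$. By (\ref{key}) we can take $y=a$.

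\smallskip
In both cases Lemma \ref{line} gives an invariant ideal $\fri$ of dimension $k\geq1$ and a point $x_1$ with $x_1I\subset\overline{S}$ and $\tau(x_1)\leq k(\tau(a)+\varepsilon)$, where $I=\exp\fri$. Since $\hG$ is simply connected, the normal subgroup $I$ is closed and $\hG/I$ is simply connected.

Let $\pi:\hG\to\hG/I$ be the projection, which is an open map. The system induced on $\tG/I$ satisfies the LARC and has semigroup $\pi(S)$. It satisfies our hypotheses with $\pi(a)$ and the image of $\fl$. By induction there is $x_2\in\hG$ with $\tau(x_2)\leq(n-k)(\tau(a)+\varepsilon)$ and
\[
x_2\tG\subset\pi^{-1}\bigl(\overline{\pi(S)}\bigr)=\overline{IS}.
\]
Therefore $x_1x_2\tG\subset\overline{x_1IS}\subset\overline{S}$, and we take $x=x_1x_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{semigroup}, the points $a\in\inner S$ with $n\tau(a)<T$ form a nonempty open set. They remain interior to the semigroup of any extension of $\Sigma$. In each case we apply Proposition \ref{criterion} to the extension, with such a point $a$.

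1. Take $\fl=\Delta$, which is ample by Proposition \ref{ample1}, and add the vectors $\Ad(a)Y^j$.

2. Let $Y$ and $\Omega$ be given by Proposition \ref{ample2}, and choose $a\in\Omega$. Take $\fl=\langle\Delta,\Ad(a)Y\rangle$ and add
\[
\Ad(a)Y^1,\ldots,\Ad(a)Y^m,\ \Ad(a^2)Y.
\]
Since $\Ad(a)Y$ is a linear combination of the first $m$ of these vectors, the control subalgebra of the extension contains both $\fl$ and $\Ad(a)\fl$.

3. Take $\fl=\langle\Delta,Z\rangle$ as in Proposition \ref{ample3}, and add $Z$, $\Ad(a)Z$ and the vectors $\Ad(a)Y^j$.
\end{proof}

\begin{remark}
A point $a$ as in item 1 is easy to produce. Consider the analytic map
\[
(t_i,u^i)_{0\leq i\leq n}\longmapsto\rme^{t_0(X+Y_{u^0})}\cdots\rme^{t_n(X+Y_{u^n})},\qquad t_i>0,\ u^i\in\R^m.
\]
Krener's proof shows that it is a submersion at some point, and hence almost everywhere. So almost every such product with $\sum t_i<T/n$ will do.
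\end{remark}

Under the ad-rank condition the new vectors can be written explicitly.

\begin{corollary}
Let $\fg$ be solvable with no quotient isomorphic to $\fe$, and let $\Sigma$ satisfy the ad-rank condition. For every $s\neq0$, the extension by $\rme^{s\DC}Y^1,\ldots,\rme^{s\DC}Y^m$ is controllable in every time $T>n|s|$.
\end{corollary}

\begin{proof}
The vectors $\rme^{s\DC}Y^j$ also satisfy the ad-rank condition. Exchanging the two families if necessary, we may assume $s=-\sigma<0$. The subspaces $\rme^{t\DC}\Delta$ with $0<t<\sigma$ span $\fg$. Choose $\sigma>t_1\geq\cdots\geq t_n>0$ and $V_i\in\Delta$ such that the vectors $\rme^{t_i\DC}V_i$ form a basis. For $t$ near $\sigma$ and $r_i$ near $0$, the points
\[
\rme^{tX}\prod_{i=1}^n\exp\bigl(r_i\rme^{t_i\DC}V_i\bigr)=\rme^{(t-t_1)X}\rme^{r_1V_1}\rme^{(t_1-t_2)X}\cdots\rme^{r_nV_n}\rme^{t_nX}
\]
lie in $\overline{S}$ and fill a neighborhood of $a=\rme^{\sigma X}$. Since $\Ad(a)|_\fg=\rme^{s\DC}$, Propositions \ref{ample1} and \ref{criterion} give the result.
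\end{proof}

The theorem also passes to manifolds, with new vector fields taken inside the Lie algebra of the system. This covers, for instance, bilinear systems.

\begin{corollary}
Let $f_0,\ldots,f_m$ be complete vector fields on a connected manifold that generate a finite-dimensional Lie algebra. Assume that the ideal $\fg$ generated by $f_1,\ldots,f_m$ spans every tangent space. For any $T>0$ there are $f_{m+1},\ldots,f_{2m+2}\in\fg$ such that $\dot p=f_0(p)+\sum_{j=1}^{2m+2}u_jf_j(p)$, with unrestricted controls, is controllable in time $T$.
\end{corollary}

\begin{proof}
Put $\DC=-\ad(f_0)|_\fg$ and $Y^j=f_j$. The resulting system on $\tG$ satisfies the LARC. By Palais' theorem \cite{Palais}, a finite-dimensional Lie algebra generated by complete vector fields integrates to an action of its simply connected group. So $\hG$ acts on the right, with $X$ inducing $f_0$. The orbits of $\tG$ are open, hence $\tG$ is transitive. By Theorem \ref{main} and (\ref{reach}), the semigroup of an extension by $m+2$ vectors contains $\rme^{TX}\tG$. The set reachable from $p$ at time $T$ is then $p\cdot\rme^{TX}\tG$, the whole manifold.
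\end{proof}

\subsection{The lower bounds}

The next theorem shows that the numbers of conjugates in Theorem \ref{main} are optimal, even with no constraint on the time. It also shows that conjugates cannot be replaced by a bounded number of vectors in general position.

\begin{theorem}\label{sharp}
Let $m,r\geq1$. There are linear control systems satisfying the LARC with the following properties:
\begin{itemize}
\item[1.] $G$ is two-step nilpotent, there are $m$ inputs, and no extension by fewer than $m$ conjugates is controllable.
\item[2.] $G$ is solvable, there are $m$ inputs, and no extension by fewer than $m+1$ conjugates is controllable.
\item[3.] $G$ is a product of Heisenberg groups, there is one input, and the extension by $Z^1,\ldots,Z^r$ is not controllable for all $(Z^1,\ldots,Z^r)$ in a nonempty open subset of $\fg^r$.
\end{itemize}
\end{theorem}

As in \cite{AyDS}, we rule out controllability by exhibiting invariant regions.

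\begin{lemma}\label{barrier}
Let $\Phi:G\to\R$ be smooth, unbounded from above and annihilated by the control vectors. If $\XC\Phi\geq\mu\Phi-C$ for constants $\mu>0$ and $C$, the system is not controllable.
\end{lemma}

\begin{proof}
Take $R>\max\{C/\mu,\Phi(e)\}$. Along any solution, $\rme^{-\mu t}(\Phi-R)$ is nondecreasing. So the identity cannot be reached from the nonempty set $\{\Phi\geq R\}$.
\end{proof}

\subsubsection{The case of conjugates}

\begin{proof}[Proof of items 1 and 2]
We begin with item 2. Let $\fg=\R J\ltimes\fn$, where $\fn=\C^m\oplus\C^m\oplus\operatorname{Mat}_m(\C)$ is regarded as a real algebra, and
\[
[(x,y,Q),(x',y',Q')]=(0,0,xy'^*-x'y^*),\qquad[J,(x,y,Q)]=(ix,iy,0).
\]
Here $x,y$ are columns and $*$ is the conjugate transpose. Let $\DC_0$ be the derivation with $\DC_0J=0$ and $\DC_0(x,y,Q)=(3x,y,4Q)$. Write $H_w=(w,w,0)$, and let $e_1,\ldots,e_m$ be the canonical basis. On the simply connected group $G$ we take
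\[
\DC=\DC_0+\ad(H_{e_1}),\qquad Y^1=J,\qquad Y^j=H_{e_j}\quad(2\leq j\leq m).
\]
A $\DC$-invariant subalgebra containing the $Y^j$ contains $[J,\DC J]=H_{e_1}$, so it is also $\DC_0$-invariant. Hence it contains $(e_j,0,0)$ and $(0,e_j,0)$ for all $j$. These vectors and $J$ generate $\fg$, so the LARC holds.

We use the coordinates $\exp(x,y,Q)\,\rme^{sJ}$ on $G$. The field $J$ is $\partial_s$. The field $(p,q,R)\in\fn$ is given by $\dot s=0$ and
\begin{equation}\label{fields}
\dot x=\rme^{is}p,\qquad\dot y=\rme^{is}q,\qquad\dot Q=R+\tfrac12(x\dot y^*-\dot xy^*).
\end{equation}
The drift is given by $\dot s=0$ and
\begin{align*}
\dot x&=3x+(1-\rme^{is})e_1,\qquad\dot y=y+(1-\rme^{is})e_1,\\
\dot Q&=4Q+\tfrac12\bigl((1+\rme^{is})e_1y^*-(1+\rme^{-is})xe_1^*\bigr).
\end{align*}

For row vectors $\alpha,\beta\in\C^m$, not both zero, define
\begin{align*}
\Phi&=\tfrac14\bigl(|\alpha x|^2-|\beta y|^2\bigr)-\re(\alpha Q\beta^*),\\
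\fk&=\R J\oplus\{(p,q,R):\ \alpha p=\beta q,\ \re(\alpha R\beta^*)=0\},\\
\fri&=\{(p,q,R):\ \alpha p=\beta q=0,\ \re(\alpha R\beta^*)=0\}.
\end{align*}
Then $\fk$ is a subalgebra and $\fri\subset\fk$ is an invariant ideal. The fields in $\fk$ annihilate $\Phi$. This is clear for $J$. For $(p,q,R)\in\fk$, put $\kappa=\rme^{is}\alpha p=\rme^{is}\beta q$. By (\ref{fields}), the derivative of $\Phi$ is
\[
\tfrac12\re\bigl(\bar\kappa\,\alpha x-\bar\kappa\,\beta y\bigr)-\tfrac12\re\bigl(\bar\kappa\,\alpha x-\kappa\,\overline{\beta y}\bigr)=0.
\]
Moreover, uniformly on $G$,
\[
\XC\Phi=4\Phi+\tfrac12\bigl(|\alpha x|^2+|\beta y|^2\bigr)+O\bigl(|\alpha x|+|\beta y|\bigr)\geq4\Phi-C.
\]
If $\alpha\neq0$, then $\Phi$ is unbounded from above. If $\alpha=0$, we use instead $\Psi=-\Phi=\frac14|\beta y|^2$, for which $\XC\Psi=2\Psi+O(|\beta y|)\geq\Psi-C$. By Lemma \ref{barrier}, a system with drift $\XC$ and control vectors in $\fk$ is not controllable.

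It remains to choose $(\alpha,\beta)\neq0$ such that $\fk$ contains the $Y^j$ and any given $m$ conjugates. We first impose the $m-1$ equations $\alpha e_j=\beta e_j$, $j\geq2$, which put the $Y^j$ in $\fk$. Up to a scalar, a conjugate $Z$ has one of the following two forms, where $w$ is a real combination of $e_2,\ldots,e_m$.

\smallskip
$\bullet$ $Z=\Ad(a)H_w$. We impose $\alpha w=0$. Then $\beta w=0$ as well, so $H_w\in\fri$ and $Z\in\fri$.

\smallskip
$\bullet$ $Z=\Ad(a)(J+H_w)$. We have $\Ad(\exp H_{iw})J=J+H_w+(0,0,iww^*)$, and the last term lies in $\fri$ because $\alpha w=\beta w$. Hence $Z$ is congruent to $\Ad(a\exp H_{iw})J$ modulo $\fri$. The group $\Ad(\hG)|_\fg$ is generated by its normal subgroup $\Ad(\exp\fn)$ and by the maps $\rme^{t\DC_0}$ and $\Ad(\rme^{sJ})$, which fix $J$. Since the elements $(0,0,Q)$ are central in $\fg$, we get
\[
\Ad(a\exp H_{iw})J=\Ad(\exp(p,q,0))J
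\]
for some $p,q$ that do not depend on $\alpha,\beta$. We impose $\alpha p=\beta q$. Then $(p,q,0)\in\fk$, and so $Z\in\fk$.

\smallskip
In total there are at most $2m-1$ homogeneous complex-linear equations for $(\alpha,\beta)\in\C^{2m}$. They have a nonzero solution, which proves item 2.

For item 1, take the subalgebra of $\fn$ with real entries, the derivation $\DC_0$, and $Y^j=H_{e_j}$ for $1\leq j\leq m$. The LARC holds as before. Given fewer than $m$ conjugates $\Ad(a_l)H_{w_l}$, choose a real row $\alpha=\beta\neq0$ with $\alpha w_l=0$ for all $l$. Then the $Y^j$ lie in $\fk$ and the conjugates lie in $\fri$, so they all annihilate the restriction of $\Phi$. Also $\XC\Phi=4\Phi+\frac12(|\alpha x|^2+|\alpha y|^2)$, and Lemma \ref{barrier} applies.
\end{proof}

\subsubsection{The case of vectors in general position}

\begin{proof}[Proof of item 3]
Put $d=r+1$ and $N=d+\binom d2$. Let $G$ be the product of $N$ three-dimensional Heisenberg groups, with exponential coordinates $(v,z)\in V\times\R^N$, where $v=(x_k,y_k)_{k\leq N}\in V=\R^{2N}$. Write $\omega_k=dx_k\wedge dy_k$. The left-invariant field $(w,\zeta)$ is
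\[
\dot v=w,\qquad\dot z_k=\zeta_k+\tfrac12\omega_k(v,w).
\]
Let $B$ act on the $k$-th plane of $V$ as $\operatorname{diag}(k,-k)$. We take the drift $\dot v=(2+B)v$, $\dot z=4z$, and the control vector $Y=((1,\ldots,1),0)$. The eigenvalues of $B$ are distinct, so the vectors $\DC^jY$ span $V$ and the LARC holds.

An extension by $r$ vectors is the same as a linear map $(b,\zeta):\R^d\to V\times\R^N$ that sends the first basis vector to $Y$. Choose a basis $\ell_1,\ldots,\ell_d$ of $(\R^d)^*$ whose elements take the value $1$ on that vector. Let $b_0:\R^d\to V$ have $(\ell_k,\ell_k)$ as its $k$-th pair of coordinates for $k\leq d$, and the pairs $(\ell_i,\ell_j)$, $i<j$, as the remaining ones. This map is injective. We show that the extension is not controllable if $b$ is close to $b_0$, whatever $\zeta$ is.

The forms $b_0^*\omega_k$ vanish for $k\leq d$, and the others are a basis of $\Lambda^2(\R^d)^*$. Put $c_k=-1$ for $k\leq d$. For $b$ near $b_0$ there are unique numbers $c_k$, $k>d$, such that $\omega_b=\sum_kc_k\omega_k$ satisfies $b^*\omega_b=0$. They depend continuously on $b$ and vanish at $b_0$. We claim that there is a symmetric bilinear form $P$ on $V$ with
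\begin{equation}\label{form}
P(v,bu)=-\tfrac12\omega_b(v,bu)\ \text{ for all }v,u,\qquad P(v,Bv)>0\ \text{ for }v\neq0.
\end{equation}

Suppose first that $b=b_0$. Let $V''$ be the sum of the planes with $k>d$. It meets the image of $b_0$ trivially, so there is a projection $\Pi:V\to V''$ with $\Pi b_0=0$. Put
\[
P_0(v,v')=\tfrac12\sum_{k\leq d}(x_kx_k'-y_ky_k'),\qquad P''(v,v')=\sum_{k>d}(x_kx_k'-y_ky_k'),
\]
and $P_1(v,v')=P''(\Pi v,\Pi v')$. Every form $P=P_0+\varepsilon P_1$ satisfies the first condition in (\ref{form}). The quadratic form $P_0(v,Bv)=\frac12\sum_{k\leq d}k(x_k^2+y_k^2)$ is nonnegative and vanishes exactly on $V''$, where $P_1(v,Bv)$ is positive definite. By compactness of the unit sphere, the second condition holds for small $\varepsilon>0$.

Now fix a complement $E$ of the image of $b_0$. For $b$ near $b_0$ we have $V=E\oplus b(\R^d)$. Keep $P$ unchanged on $E\times E$, and define the remaining values by symmetry and by the first condition in (\ref{form}). This is consistent because $b^*\omega_b=0$. The resulting form depends continuously on $b$, so the second condition persists, and the claim is proved.

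Since $b$ is injective, there is $\lambda\in V^*$ with $\lambda(bu)=-\sum_kc_k\zeta_k(u)$. The function
\[
\Phi(v,z)=\sum_kc_kz_k+\tfrac12P(v,v)+\lambda(v)
\]
is unbounded from above, and by (\ref{form}) it is annihilated by all control vectors. Finally,
\[
\XC\Phi-4\Phi=P(v,Bv)+\lambda(Bv-2v)
\]
is bounded from below. Lemma \ref{barrier} concludes the proof.
\end{proof}

\begin{remark}
For $m=1$, item 1 of Theorem \ref{sharp} is a system on the Heisenberg group that satisfies the LARC and is not controllable. So for single-input systems on solvable groups without the quotient $\fe$, the worst-case number of additional inputs is exactly one, whether or not they are required to be conjugates. In the other cases our lower bounds apply only to conjugates. We do not know whether a number of well-chosen arbitrary vectors that is independent of $m$ is always enough.
\end{remark}

\end{document}
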